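# Safeguarded line searches and global convergence of the BFGS method in nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima altered the BFGS update to obtain global convergence for nonconvex functions with a Lipschitz gradient and a bounded level set. We show that a stepsize rule can usually replace the alteration. With a nonmonotone line search whose increases are summable, the unmodified method satisfies $\liminf\|\nabla f(x_k)\|=0$ under three conditions: the level set is bounded, the gradient is Hölder continuous with any positive exponent, and the gradient is constant on every segment on which $f$ is constant. The last condition holds, in a precise sense, for almost all functions. A variant that retains a shift in the update needs only continuous differentiability and a bounded level set. We give iteration bounds under further smoothness assumptions, and prove superlinear convergence under the usual local assumptions. For almost all coercive functions with a Lipschitz gradient, safeguarded monotone steps also suffice for the unmodified method.

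*Keywords:* BFGS method; Nonconvex minimization; Nonmonotone line search; Global convergence; Superlinear convergence

## 1. Introduction

We study the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and use the Euclidean norm. Global convergence means
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.2}$$

Powell [11] proved (1.2) for the BFGS method with Wolfe steps on smooth convex functions, and Xie [14] has treated several classes of nonsmooth convex functions. Without convexity the method can fail [3–5], even with bounded level sets [10]. Positive results with exact line searches cover two variables [12], or sequences that are assumed to converge [13].

The usual remedy is to change the update. Li and Fukushima [7] add a multiple of the step to the gradient difference. They prove (1.2) when $g$ is Lipschitz continuous and the level set is bounded. Updates can also be skipped [8] or damped [2]. For a safeguarded limited-memory method, Mannel [9] shows that every cluster point is stationary, assuming only uniform continuity of $g$.

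We ask how much of the modification in [7], and of its Lipschitz assumption, is needed. Assuming a bounded level set, we prove the following.

1. **No modification.** With the line search of Section 2, the classical BFGS iteration satisfies (1.2) if $g$ is Hölder continuous and is constant on every segment on which $f$ is constant. Almost every perturbation of a given $f$, within a fixed finite-dimensional family, has the latter property. For analytic $f$ we obtain a polynomial rate. No update is shifted, skipped or restarted, and every update uses the step actually taken.
2. **No Lipschitz condition.** With a similar line search and a new choice of the shift in [7], (1.2) holds for every continuously differentiable $f$. If $g$ is $\alpha$-Hölder continuous, the rate is $k^{-\alpha/(1+\alpha)}$ up to logarithms, as for the gradient method [16].
3. **Monotone steps.** If $g$ is Lipschitz continuous and $f$ satisfies a stronger but still generic condition, the classical iteration satisfies (1.2) with safeguarded strong Wolfe steps.

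The line searches in 1 and 2 are nonmonotone, and our rates count iterations rather than function evaluations. We do not know whether the condition on segments can be removed from 1.

Section 2 describes the algorithms. Section 3 proves a general estimate and superlinear convergence. Sections 4, 5 and 6 establish the three results in turn.

## 2. Motivation and algorithms

Starting from a symmetric positive definite $B_0$, the methods considered here set
$$p_k=-B_k^{-1}g_k,\qquad s_k=\lambda_kp_k,\qquad x_{k+1}=x_k+s_k, \tag{2.1}$$
$$B_{k+1}=B_k-\frac{B_ks_ks_k^{\rm T}B_k}{s_k^{\rm T}B_ks_k}+\frac{y_ky_k^{\rm T}}{y_k^{\rm T}s_k}. \tag{2.2}$$
The classical method takes $y_k=\gamma_k:=g_{k+1}-g_k$, whereas [7] takes $y_k=\gamma_k+r_ks_k$. We suppose that $g_k\ne0$ for all $k$, and put
$$\delta_k=-g_k^{\rm T}s_k,\qquad \tau_k=y_k^{\rm T}s_k,\qquad h_k=g_k^{\rm T}B_k^{-1}g_k .$$

The shift keeps $\tau_k$ from becoming too small. Moving further along the search line has the same effect, at the price of a possible increase in $f$. We pay for such increases with a fraction of the earlier decreases.

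Fix $0<\sigma_1<\sigma_2<1$, $\sigma_3\ge1$ and $\beta>0$. Let $a_0=0$, and define
$$a_k=\frac{\sigma_1}{2k(k+1)}\sum_{j<k}(j+1)\delta_j\quad(k\ge1),\qquad b_k=\frac{\beta}{3(k+2)\ln^2(k+2)}\quad(k\ge0),$$
$$\nu_k=\min\left\{a_k+b_k,\ \frac{\|g_k\|^2}{\ln(k+3)}\right\}. \tag{2.3}$$
Note that $\sum_kb_k\le\beta$. For $t>0$ let
$$w(t)=\frac1{\pi(1+\ln^2t)},\qquad \Psi(t)=\frac12+\frac{\arctan(\ln t)}{\pi}, \tag{2.4}$$
and let $\Psi(0)=0$. Then $0\le\Psi<1$ and $t\Psi'(t)=w(t)$. Given a scale $\ell_k>0$, we replace the Wolfe conditions by
$$f_{k+1}\le f_k-\sigma_1\delta_k+\nu_k, \tag{2.5}$$
$$\tau_k\ge(1-\sigma_2)\delta_k+\nu_k\,w(\|s_k\|/\ell_k). \tag{2.6}$$

**Algorithm 1** (Unmodified BFGS method).

*Step 0:* Choose $x_0$, $B_0$ and positive integers $N_k\to\infty$. Set $k=0$.

*Step 1:* Compute $p_k$ and $\nu_k$.

*Step 2:* With $y_k=\gamma_k$ and $\ell_k=1$, find $\lambda_k>0$ satisfying (2.5), (2.6) and
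$$\min\Big\{\|s_k\|^3,\ \max_{1\le i\le N_k}\big|f(x_k+\tfrac{i}{N_k}s_k)-f_k\big|\Big\}\le\sigma_3D_k, \tag{2.7}$$
where $D_k=f_k-f_{k+1}+2\nu_k$. Take $\lambda_k=1$ whenever it is admissible.

*Step 3:* Apply (2.1) and (2.2), increase $k$ by one and return to Step 1.

Condition (2.7) prevents a long step from crossing a hill or a valley while gaining almost nothing. The additional function values are needed only if $\|s_k\|^3>\sigma_3D_k$, and $N_k$ may grow arbitrarily slowly.

**Algorithm 2** (Shifted BFGS method). Proceed as in Algorithm 1, but in Step 2 use $\ell_k=\nu_k$ and $y_k=\gamma_k+r_ks_k$, where
$$r_k=\max\left\{0,\frac{\kappa_k\|\gamma_k\|\|s_k\|-\gamma_k^{\rm T}s_k}{\|s_k\|^2}\right\},\qquad \kappa_k=\frac1{\ln(e+1/\|g_k\|)},$$
and replace (2.7) by
$$\kappa_k\|\gamma_k\|\|s_k\|\le\delta_k+\nu_k. \tag{2.8}$$

In Algorithm 2 we have $\tau_k=\max\{\gamma_k^{\rm T}s_k,\ \kappa_k\|\gamma_k\|\|s_k\|\}$. Hence both algorithms satisfy
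$$\gamma_k^{\rm T}s_k\le\tau_k\le\|\gamma_k\|\|s_k\|. \tag{2.9}$$

Several ingredients have precedents. Summable tolerances appear in [6], and tolerances built from past progress appear in [18]. Xie, Byrd and Nocedal [15] lengthen the differencing interval, without moving the iterate to its end, in order to cope with noise. Yuan, Wei and Lu [17] add a term to both Wolfe inequalities to raise $\tau_k$. Their term is truncated at a multiple of the current $\delta_k$. Ours may greatly exceed $\delta_k$, and the proof depends on this.

From now on we assume that
$$\Omega=\{x\mid f(x)\le f(x_0)+\beta\}$$
is bounded, and denote its diameter by $\Delta$. In particular, $f$ is bounded below. If only $\{x\mid f(x)\le f(x_0)\}$ is known to be bounded, as in [7], we first make one BFGS iteration with an ordinary Wolfe step. Starting from $(x_1,B_1)$ with $\beta=f_0-f_1$ then makes $\Omega$ equal to that set.

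**Lemma 2.1.** *In either algorithm the admissible stepsizes contain an open interval, and every $B_k$ is positive definite.*

**Proof.** Suppose that $B_k$ is positive definite. Regard $s=\lambda p_k$, $\gamma$ and $\tau$ as functions of $\lambda$, and let $\bar\lambda$ be the infimum of the open set of $\lambda>0$ on which (2.6) is strict. By (2.9), $\tau=o(\lambda)$ as $\lambda\to0$, so $\bar\lambda>0$. Put
$$\chi(\lambda)=f(x_k+\lambda p_k)-f_k+\sigma_1\lambda h_k-\nu_k\Psi(\lambda\|p_k\|/\ell_k).$$
For finite $\lambda\in(0,\bar\lambda]$ we have
$$\lambda\chi'(\lambda)=\gamma^{\rm T}s-(1-\sigma_1)\lambda h_k-\nu_kw(\|s\|/\ell_k)\le-(\sigma_2-\sigma_1)\lambda h_k .$$
Since $\chi$ is bounded below, $\bar\lambda$ is finite. By continuity of $\chi'$, the function $\chi$ decreases on $[0,\bar\lambda+\zeta]$ for some $\zeta>0$.

For $0\le\lambda'\le\lambda\le\bar\lambda+\zeta$, the inequalities $\chi(\lambda)\le\chi(\lambda')\le0$ give (2.5) and
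$$f(x_k+\lambda p_k)-\nu_k\le f(x_k+\lambda'p_k)\le f_k+\nu_k .$$
This implies (2.7). In Algorithm 2 we have $\kappa_k\|\gamma\|\|s\|\le\tau<\lambda h_k+\nu_k$ at $\bar\lambda$, so (2.8) holds near $\bar\lambda$.

Every neighborhood of $\bar\lambda$ contains an open interval on which (2.6) holds, which proves the first claim. Finally, (2.6) gives $\tau_k>0$, so $B_{k+1}$ is positive definite. □

Each trial stepsize is tested with finitely many evaluations. Thus any search whose trial points become dense in $(0,\infty)$ terminates.

## 3. General convergence analysis

This section applies to both algorithms. The letter $C$ denotes positive constants that do not depend on $k$.

**Lemma 3.1.** *All iterates lie in $\Omega$, the positive sequences $\delta_k$, $\nu_k$ and $D_k$ are summable, and $a_k=O(1/k)$.*

**Proof.** Since $\sum_{i>j}1/(i(i+1))=1/(j+1)$, we have $\sum_{j<k}a_j\le\frac12\sigma_1\sum_{j<k}\delta_j$. Summing (2.5) therefore gives
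$$f_k\le f_0+\beta-\tfrac12\sigma_1\sum_{j<k}\delta_j .$$
Hence $x_k\in\Omega$ and $\sum\delta_k<\infty$. It follows that $\sum\nu_k<\infty$ and $a_k=O(1/k)$. Finally, $D_k\ge\nu_k$ by (2.5), and the partial sums of $D_k$ are bounded. □

The next lemma uses the trace and determinant identities of Powell [11].

**Lemma 3.2.** *Let $T_k=\operatorname{tr}B_0+\sum_{j<k}\|y_j\|^2/\tau_j$. For $k\ge1$,*
$$(1-\sigma_2)\Big(\prod_{j<k}\|g_j\|^2\Big)^{1/k}\le\frac{T_k}{k}\Big(\prod_{j<k}\delta_j\Big)^{1/k}\Big(\frac{T_k^n}{\det B_0}\Big)^{1/k}. \tag{3.1}$$

**Proof.** Since $B_js_j=-\lambda_jg_j$, taking traces in (2.2) gives
$$\operatorname{tr}B_k+\sum_{j<k}\frac{\|g_j\|^2}{h_j}=T_k. \tag{3.2}$$
Thus $\det B_k\le T_k^n$ and $\prod_{j<k}(\|g_j\|^2/h_j)\le(T_k/k)^k$. Since $s_j^{\rm T}B_js_j=\delta_j^2/h_j$, the determinant formula for (2.2), together with (2.6), gives
$$\frac{T_k^n}{\det B_0}\ge\frac{\det B_k}{\det B_0}=\prod_{j<k}\frac{\tau_j}{s_j^{\rm T}B_js_j}\ge\prod_{j<k}\frac{(1-\sigma_2)h_j}{\delta_j}.$$
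Multiplying the two product estimates proves (3.1). □

We now bound the gradients in terms of
$$z_k=\nu_k\|y_k\|^2/\tau_k .$$

**Theorem 3.3.** *Let $C_0=4e/(\sigma_1(1-\sigma_2))$. Then*
$$\liminf_{k\to\infty}\|g_k\|^2\le C_0\limsup_{k\to\infty}z_k. \tag{3.3}$$
*Moreover, for all $k\ge2$,*
$$\min_{j<k}\|g_j\|^2\le C\Big(\frac1k+\frac{\ln^2k}{k}\sum_{j<k}z_j\Big). \tag{3.4}$$

**Proof.** For (3.3) we may assume that the left side is positive and the right side is finite. Since $a_k+b_k=O(1/k)$, we then have $\nu_k=a_k+b_k$ for all large $k$.

As $\nu_k>0$ and $\nu_k\to0$, infinitely many $k$ satisfy $\nu_k=\min_{j\le k}\nu_j$. For these $k$,
$$T_k\le\operatorname{tr}B_0+\nu_k^{-1}\sum_{j<k}z_j .$$
Since $\nu_k\ge b_k$ for large $k$, this bound is polynomial in $k$. Hence the last factor in (3.1) tends to one along these indices.

As in the standard proof of Carleman's inequality, $k!\ge(k/e)^k$ gives
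$$\Big(\prod_{j<k}\delta_j\Big)^{1/k}\le\frac{1}{(k!)^{1/k}}\cdot\frac1k\sum_{j<k}(j+1)\delta_j\le\frac{4e}{\sigma_1}a_k\le\frac{4e}{\sigma_1}\nu_k .$$
Substitution in (3.1) yields
$$\Big(\prod_{j<k}\|g_j\|^2\Big)^{1/k}\le(C_0+o(1))\Big(\frac{\nu_k\operatorname{tr}B_0}{k}+\frac1k\sum_{j<k}z_j\Big),$$
and (3.3) follows.

For (3.4), note that $b_k\ln(k+3)\le C/k$. We may therefore assume
$$\min_{j<k}\|g_j\|^2\ge b_k\ln(k+3), \tag{3.5}$$
which implies $\nu_j\ge b_k$ for $j<k$. Since $g$ is bounded on $\Omega$, we may also assume $\sum_{j<k}z_j\le k$. Then
$$T_k\le\operatorname{tr}B_0+b_k^{-1}\sum_{j<k}z_j\le Ck^3 .$$
So the last factor in (3.1) is bounded. By Lemma 3.1, the geometric mean of the $\delta_j$ is at most $C/k$. Hence $\min_{j<k}\|g_j\|^2\le CT_k/k^2$, which gives (3.4). □

For the local analysis we use the assumptions made in [7].

**Assumption (A).**

1. $x_k\to x^*$ and $g(x^*)=0$.
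2. $f$ has a continuous Hessian $G$ near $x^*$, and $G_*=G(x^*)$ is positive definite.
3. $\|G(x)-G_*\|\le C\|x-x^*\|^\rho$ near $x^*$ for some $\rho>0$.

We need two results of Byrd and Nocedal [1, Theorems 2.1 and 3.2]. They hold for (2.2) with any positive definite initial matrix and any pairs with $\tau_k>0$.

- **(B1)** If $\|s_k\|^2/\tau_k$ and $\|y_k\|^2/\tau_k$ are bounded, there is $c>0$ such that, for every $k$, at least half of the first $k$ indices $j$ satisfy $s_j^{\rm T}B_js_j\ge c\|s_j\|\|B_js_j\|$.
- **(B2)** If $\sum_k\|y_k-G_*s_k\|/\|s_k\|<\infty$, then $B_k$ and $B_k^{-1}$ are bounded, and $(B_k-G_*)s_k=o(\|s_k\|)$.

**Theorem 3.4.** *Let Assumption (A) hold and let $\sigma_1<\frac12$. Then $y_k=\gamma_k$ and $\lambda_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** For large $k$ we have $\|s_k\|^2\le C\gamma_k^{\rm T}s_k$ and $\|\gamma_k\|\le C\|s_k\|$. In Algorithm 2, $\kappa_k\to0$, so eventually $r_k=0$.

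Apply (B1) to the tail of the sequence. At least half of the indices satisfy $\delta_j\ge c\|s_j\|\|g_j\|$. By (2.6), $\delta_j\le C\|s_j\|^2$, so these indices satisfy $\delta_j\ge c'\|g_j\|^2$ with $c'>0$.

The quantities $f_k-f(x^*)$, $\|g_k\|^2$ and $\|x_k-x^*\|^2$ are comparable, and $\nu_k=o(\|g_k\|^2)$. By (2.5), every step multiplies $f_k-f(x^*)$ by at most $1+o(1)$. At least half of the steps multiply it by at most $1-c''+o(1)$, for some $c''\in(0,1)$. Thus $x_k\to x^*$ R-linearly, and condition 3 allows us to apply (B2).

It follows that $\|p_k\|$ is comparable to $\|g_k\|$ and that $h_k=(1+o(1))p_k^{\rm T}G_*p_k$. Taylor's formula gives
$$f(x_k+p_k)-f_k=-(\tfrac12+o(1))h_k,\qquad (g(x_k+p_k)-g_k)^{\rm T}p_k=(1+o(1))h_k .$$
The terms $\nu_k$, $\|p_k\|^3$ and $\kappa_k\|p_k\|^2$ are all $o(h_k)$. Hence the unit step is eventually admissible. For that step,
$$g_{k+1}=(G_*-B_k)p_k+o(\|p_k\|)=o(\|g_k\|),$$
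which proves the theorem. □

## 4. The unmodified BFGS method

A *level segment* is a segment $[x,x']\subset\Omega$, with $x\ne x'$, on which $f$ is constant. In the examples of [4,10] the iterates approach a polygon whose edges lie in one level of $f$. This suggests the following condition.

**Condition (S).** $g(x)=g(x')$ for every level segment $[x,x']$.

In place of Lipschitz continuity we require
$$\|g(x)-g(x')\|\,\ln\frac1{\|x-x'\|}\to0\quad\text{as }\|x-x'\|\to0,\quad x,x'\in\Omega. \tag{4.1}$$
Hölder continuity with any positive exponent implies (4.1).

**Theorem 4.1.** *Let $\Omega$ be bounded and let (4.1) hold. Then Algorithm 1 satisfies*
$$\liminf_{k\to\infty}\|g_k\|^2\le C_0\sup\frac{\|g(x)-g(x')\|^2}{w(\|x-x'\|)},$$
*where the supremum is over all level segments $[x,x']$, and is zero if there are none. In particular, Condition (S) implies (1.2).*

**Proof.** By (2.6),
$$z_k\le\|\gamma_k\|^2/w(\|s_k\|). \tag{4.2}$$
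Choose a subsequence along which $z_k$ tends to its upper limit, $x_k\to x$ and $x_{k+1}\to x'$. If $x=x'$, the right side of (4.2) tends to zero by (4.1).

Suppose that $x\ne x'$. Since $D_k\to0$, the maximum in (2.7) tends to zero along the subsequence. As $N_k\to\infty$, continuity shows that $f$ is constant on $[x,x']$. The right side of (4.2) tends to $\|g(x)-g(x')\|^2/w(\|x-x'\|)$.

In both cases the assertion follows from (3.3). □

To describe how common Condition (S) is, let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $2n^2+2n+3$, with Lebesgue measure. For $P\in\mathcal P$ put
$$f_P(x)=f(x)+P(x)e^{-\|x\|^2}.$$
The added term and all its derivatives are bounded. So the perturbation preserves coercivity, as well as Hölder or Lipschitz continuity of the gradient.

**Proposition 4.2.**

1. *If $f$ is convex, Condition (S) holds.*
2. *If $f$ is real analytic on $\mathbb R^n$ and $\Omega$ is bounded, there is no level segment.*
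3. *For every continuously differentiable $f$ and almost every $P\in\mathcal P$, there is no segment of positive length on which $f_P$ is constant.*

**Proof.** (1) On a level segment, $g(x)^{\rm T}(x'-x)=0$. So the convex function $v\mapsto f(v)-g(x)^{\rm T}v$ has the same value at $x'$ as at its minimizer $x$. Its gradient therefore vanishes at $x'$.

(2) An analytic function that is constant on a segment is constant on the whole line. This contradicts the boundedness of $\Omega$.

(3) We use a dimension count. Consider $E$ linear equations $\Lambda(\omega)P=c(\omega)$, where $\omega$ ranges over an open subset of $\mathbb R^J$ and $J<E$. Suppose that $\Lambda$ and $c$ are locally Lipschitz, and that $\Lambda$ has full row rank.

Locally in $\omega$ we can solve for $E$ coordinates of $P$. This expresses $P$ as a locally Lipschitz function of $J+\dim\mathcal P-E<\dim\mathcal P$ variables. Taking a countable cover, we see that the $P$ which solve the system for some $\omega$ form a null set.

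If $f_P$ is constant on a segment, then for some $\omega=(x,s)$ with $s\neq0$,
$$f_P(x+is)=f_P(x),\qquad i=1,\dots,2n+1 .$$
Here $J=2n$ and $E=2n+1$. The rank is full because a polynomial of degree $2n+1$ takes arbitrary values at $2n+2$ collinear points. □

Thus, if $f$ is coercive and has a Hölder continuous gradient, then for almost every $P$, Algorithm 1 applied to $f_P$ satisfies (1.2) from every $x_0$ and every $B_0$.

We next obtain a rate. Say that $f$ has *type $m$* if $f\in C^{m+1}(\mathbb R^n)$ and, for each $x\in\Omega$ and each unit vector $u$, one of the first $m$ derivatives of $t\mapsto f(x+tu)$ at zero is nonzero. By Proposition 4.2(2) and compactness, an analytic function with bounded $\Omega$ has type $m$ for all large $m$.

**Theorem 4.3.** *If $\Omega$ is bounded and $f$ has type $m\ge3$, then Algorithm 1 satisfies*
$$\min_{j<k}\|g_j\|=O(k^{-1/m}\ln^2k).$$

**Proof.** Let $c_1,\dots,c_m$ be the Taylor coefficients of $t\mapsto f(x+tu)-f(x)$ at zero. By compactness, $\max_i|c_i|$ is bounded away from zero, uniformly in $x\in\Omega$ and $u$. The matrix $(l^i)_{l,i=1}^m$ is nonsingular, and the Taylor remainder at $t=l\xi$, $l\le m$, is uniformly $O(\xi^{m+1})$. Hence there are $\mu,\xi_0>0$ such that
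$$\max_{1\le l\le m}|f(x+l\xi u)-f(x)|\ge\mu\xi^m,\qquad 0<\xi\le\xi_0 .$$

Put $\vartheta=\min\{1/m,\xi_0/\Delta\}$. When $N_k\ge1/\vartheta$, apply this inequality with $x=x_k$, $u=s_k/\|s_k\|$ and
$$\xi=\lfloor\vartheta N_k\rfloor\|s_k\|/N_k\in[\vartheta\|s_k\|/2,\ \xi_0].$$
All the points $x_k+l\xi u$ occur in (2.7). Since $m\ge3$ and $\|s_k\|\le\Delta$, we obtain $\|s_k\|^m\le CD_k$ for large $k$. Thus $\sum\|s_k\|^m<\infty$, and Hölder's inequality gives
$$\frac1k\sum_{j<k}\|s_j\|^2\le Ck^{-2/m}.$$

The gradient is Lipschitz continuous on $\Omega$. By (4.2), $z_j\le C\|s_j\|^2\ln^2k$ if $\|s_j\|\ge1/k$, and $z_j\le C/k$ otherwise. The result now follows from (3.4). □

## 5. A modified method without Lipschitz continuity

Algorithm 2 needs neither Condition (S) nor (4.1).

**Theorem 5.1.** *Let $f$ be continuously differentiable and let $\Omega$ be bounded. Then Algorithm 2 satisfies (1.2). If, in addition, $g$ is Hölder continuous on $\Omega$ with exponent $\alpha\in(0,1]$, then*
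$$\min_{j<k}\|g_j\|=O\big(k^{-\alpha/(1+\alpha)}\ln^{5/2}k\big).$$

**Proof.** The vectors $y_k$ and $\gamma_k$ have the same component orthogonal to $s_k$. So (2.9) gives $\|y_k\|^2\le2\|\gamma_k\|^2$.

Put $u_k=\|s_k\|/\nu_k$. By (2.6) and (2.9), $w(u_k)/u_k\le\|\gamma_k\|\le C$. Since $w(u)/u\to\infty$ as $u\to0$, there is $\underline u>0$ with $u_k\ge\underline u$ for all $k$. Using $\tau_k\ge\kappa_k\|\gamma_k\|\|s_k\|$ and (2.6), we obtain
$$z_k\le\min\left\{\frac{2\|\gamma_k\|}{\kappa_k\underline u},\ \frac{2\|\gamma_k\|^2}{w(u_k)}\right\}. \tag{5.1}$$
Also, (2.8) and Lemma 3.1 give
$$\sum_k\kappa_k\|\gamma_k\|\|s_k\|<\infty. \tag{5.2}$$

Suppose that (1.2) fails. Then $\kappa_k$ is bounded away from zero, so $\|\gamma_k\|\|s_k\|\to0$. Uniform continuity of $g$ on $\Omega$ implies $\gamma_k\to0$. Hence $z_k\to0$ by (5.1), which contradicts (3.3).

For the rate, fix $k\ge2$. As before, we may assume (3.5). Then for $j<k$ we have $1/\kappa_j\le C\ln k$ and $\underline u\le u_j\le\Delta/b_k$. Thus $z_j\le C\|\gamma_j\|^2\ln^2k$ by (5.1).

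Let $p=1+1/\alpha\ge2$. Hölder continuity gives $\|\gamma_j\|^p\le C\|\gamma_j\|\|s_j\|$, so $\sum_{j<k}\|\gamma_j\|^p\le C\ln k$ by (5.2). Therefore
$$\frac1k\sum_{j<k}z_j\le C\Big(\frac{\ln k}{k}\Big)^{2/p}\ln^2k\le Ck^{-2/p}\ln^3k ,$$
and (3.4) completes the proof. □

The algorithm uses neither $\alpha$ nor the Hölder constant.

## 6. Monotone line search

Finally, we consider the classical update $y_k=\gamma_k$ with the strong Wolfe conditions
$$f_{k+1}\le f_k-\sigma_1\delta_k,\qquad |g_{k+1}^{\rm T}s_k|\le\sigma_2\delta_k, \tag{6.1}$$
together with (2.7) for $\nu_k=0$. In this section we may take $\beta=0$ in the definition of $\Omega$. The smallest $\lambda>0$ with $g(x_k+\lambda p_k)^{\rm T}p_k=-\sigma_2h_k$ satisfies all these conditions, because the slope is at most $-\sigma_2h_k$ along the whole step.

**Condition (F).** For every affine subspace $A$, the restriction of $f$ to $A$ has only finitely many stationary points in $\Omega$ with any given value.

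**Proposition 6.1.** *If $g$ is locally Lipschitz continuous, then $f_P$ satisfies Condition (F), with $\mathbb R^n$ in place of $\Omega$, for almost every $P\in\mathcal P$.*

**Proof.** Let $M=n^2+n+2$ and $1\le d\le n$. Describe $M$ distinct points of a $d$-dimensional affine subspace by $v_i=v+U\xi_i$, where $U\in\mathbb R^{n\times d}$ has rank $d$. This uses $J=n(d+1)+Md$ parameters. The conditions
$$U^{\rm T}\nabla f_P(v_i)=0\quad(1\le i\le M),\qquad f_P(v_i)=f_P(v_1)\quad(2\le i\le M)$$
form $E=Md+M-1>J$ linear equations in $P$.

The products of $\prod_{j\ne i}\|x-v_j\|^2$ with affine functions belong to $\mathcal P$. Their sums interpolate arbitrary values and gradients at the $v_i$, so the equations have full rank. The dimension count in Proposition 4.2 now applies. □

Put $H_k=B_k^{-1}$ and
$$q_k=p_k/h_k=s_k/\delta_k,\qquad d_k=q_{k+1}-q_k,\qquad K_k=H_k-h_kq_kq_k^{\rm T}.$$
Note that $g_k^{\rm T}q_k=-1$.

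**Lemma 6.2.** *The matrix $K_k$ is positive semidefinite, $K_kg_k=0$, and*
$$K_{k+1}+h_{k+1}d_kd_k^{\rm T}=K_k+\tau_kq_kq_k^{\rm T}. \tag{6.2}$$

**Proof.** Since $H_kg_k=-h_kq_k$, we have $K_kg_k=0$. Also, for every vector $v$,
$$(I+vg_k^{\rm T})H_k(I+vg_k^{\rm T})^{\rm T}=K_k+h_k(q_k-v)(q_k-v)^{\rm T}. \tag{6.3}$$
Taking $v=q_k$ shows that $K_k$ is positive semidefinite.

The inverse form of (2.2) is $H_{k+1}=VH_kV^{\rm T}+s_ks_k^{\rm T}/\tau_k$, where $V=I-s_ky_k^{\rm T}/\tau_k$. The matrix $Z=I+q_kg_{k+1}^{\rm T}$ satisfies $Zs_k=\tau_kq_k$ and $ZV=I+q_kg_k^{\rm T}$. Hence $ZH_{k+1}Z^{\rm T}$ equals the right side of (6.2). By (6.3) at index $k+1$, it also equals the left side. □

**Theorem 6.3.** *Let $\Omega$ be bounded, let $g$ be Lipschitz continuous on $\Omega$, and let Condition (F) hold. Then the classical BFGS method satisfies (1.2) whenever its steps satisfy (6.1) and (2.7) with $\nu_k=0$.*

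**Proof.** By (6.1), $f_k$ converges, $\sum\delta_k<\infty$ and $(1-\sigma_2)\delta_k\le\tau_k\le2\delta_k$. Condition (F) excludes level segments, so the argument of Theorem 4.1 gives $s_k\to0$.

Suppose that $\inf_k\|g_k\|>0$. We construct a curve that violates (F).

*Step 1: The variation of $q_k$.* Define
$$W_k=1+\sum_{j<k}\delta_j\|q_j\|^2=1+\sum_{j<k}\|s_j\|\|q_j\| .$$
Lipschitz continuity gives $\|y_j\|^2/\tau_j\le C\delta_j\|q_j\|^2$. By (3.2), the bound $\|g_k\|^2/h_k\le\operatorname{tr}B_k$, and the trace of (6.2),
$$\sum_{j<k}\frac1{h_{j+1}}\le CW_k,\qquad\sum_{j<k}h_{j+1}\|d_j\|^2\le CW_k .$$
Put $\eta_j=\|d_j\|+1/h_{j+1}$. The Cauchy–Schwarz inequality gives a constant $C_1$ with
$$\|q_0\|+\sum_{j<k}\eta_j\le C_1W_k. \tag{6.4}$$
By (6.1), $|g_{j+1}^{\rm T}d_j|\ge1-\sigma_2$. So $\|d_j\|$ is bounded away from zero, and $W_k\to\infty$.

*Step 2: Long blocks.* Divide $0,\dots,k-1$ into consecutive blocks. A block starting at $k_1$ ends at the first $k_2\ge k_1$ with $\sum_{j=k_1}^{k_2}\eta_j>\|q_{k_1}\|/2$, or at $k-1$ if this comes first. In every block,
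$$\|q_j-q_{k_1}\|\le\tfrac12\|q_{k_1}\|\quad(k_1\le j\le k_2),\qquad\sum_{j=k_1}^{k_2-1}\frac1{h_{j+1}}\le\tfrac12\|q_{k_1}\| . \tag{6.5}$$
By (6.4), the numbers $\|q_{k_1}\|$ sum to at most $2C_1W_k$ over all blocks but the last. For the last block, $\|q_{k_1}\|\le C_1W_k$.

Let $c_0=\min\{1/(9C_1),1/8\}$, and call $\sum_{j=k_1}^{k_2}\|s_j\|$ the length of a block. Blocks of length less than $c_0$ contribute at most $\frac32c_0\cdot3C_1W_k\le W_k/2$ to $W_k$. For any $R>0$, blocks with $\|q_{k_1}\|\le R$ contribute at most $\frac94R^2\sum\delta_j$. Since $W_k\to\infty$, for large $k$ there is a block with $\|q_{k_1}\|>R$ and length at least $c_0$.

Shorten this block so that $k_2$ is the first index at which its length reaches $c_0$. Then (6.5) still holds, and $\tau_j\le4\|s_j\|/\|q_{k_1}\|$ on the block. Therefore
$$\Big(\sum_{j=k_1}^{k_2-1}\tau_j\Big)\Big(\sum_{j=k_1}^{k_2-1}\frac1{h_{j+1}}\Big)\le2c_0\le\frac14 . \tag{6.6}$$

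*Step 3: Near orthogonality.* Fix $i$ in this block. Put $t_j=g_i^{\rm T}q_j$ and $\bar t=\max_{i\le j\le k_2}|t_j|$. Evaluate the quadratic forms in (6.2) at $g_i$ and sum. Since $K_ig_i=0$ and $K_{k_2}$ is positive semidefinite,
$$\sum_{j=i}^{k_2-1}h_{j+1}(t_{j+1}-t_j)^2\le\bar t^{\,2}\sum_{j=i}^{k_2-1}\tau_j .$$
By (6.6) and the Cauchy–Schwarz inequality, $\sum_{j=i}^{k_2-1}|t_{j+1}-t_j|\le\bar t/2$. Since $t_i=-1$, we get $\bar t\le2$. Consequently,
$$|g_i^{\rm T}(x_j-x_i)|\le2\sum_{l\ge k_1}\delta_l,\qquad k_1\le i\le j\le k_2+1. \tag{6.7}$$

*Step 4: The limit curve.* Let $R\to\infty$, so that $k_1\to\infty$. Parametrize the initial part of each polygonal path $x_{k_1},\dots,x_{k_2+1}$ by arc length on $[0,c_0]$. By (6.5), its edges make angles of at most $\pi/6$ with $q_{k_1}$. So points with parameters $t$ and $t'$ are at least $|t-t'|/2$ apart.

By the Arzelà–Ascoli theorem, a subsequence of these paths converges uniformly to an injective curve $x(t)$. Since $s_k\to0$, the curve lies in $\Omega$, and $f=\lim f_k$ on it. By (6.7),
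$$g(x(t))^{\rm T}(x(t')-x(t))=0,\qquad0\le t\le t'\le c_0 .$$
Thus $x(t)$ is stationary for the restriction of $f$ to the affine hull $A(t)$ of $x([t,c_0])$.

The subspaces $A(t)$ are nested, so at most $n+1$ of them are distinct. One of them therefore occurs for infinitely many $t$. This contradicts Condition (F). □
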